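\documentclass[12pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsthm}
\usepackage{amssymb}
\usepackage{amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\Hom}{\operatorname{Hom}}
\newcommand{\End}{\operatorname{End}}
\newcommand{\GL}{\operatorname{GL}}
\newcommand{\PGL}{\operatorname{PGL}}
\newcommand{\ab}{\mathrm{ab}}
\newcommand{\Fbar}{\overline{\mathbb{F}}_p}

\title{On the quasirandomness threshold\\ for Gaussian Cayley matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a group of order $n$ whose nontrivial irreducible representations all have degree at least $D\geq2$.
Using the classification of finite simple groups, we show that its Gaussian Cayley matrix has expected norm $O(\sqrt{n+n\log n/(D\log D)})$, and we construct groups that attain this bound.
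Consequently, the smallest $D$ that forces expected norm $O(\sqrt{n})$ has order $\log n/\log\log n$, which matches the minimal degree of the alternating groups.
\end{abstract}

\section{Introduction}

Let $G$ be a finite group of order $n>1$ with left regular representation $\rho$.
Weighting the group elements by independent standard Gaussian variables $x_g$ produces the \textit{Gaussian Cayley matrix}
\[
X_G:=\sum_{g\in G}x_g\rho(g).
\]
Up to constants, the noncommutative Khintchine inequality~\cite{LPP} places $\mathbb{E}\|X_G\|$ between $\sqrt{n}$ and $\sqrt{n\log n}$.
Bandeira, Kunisky, Mixon, and Zeng~\cite{BKMZ} introduced these matrices to test refinements of that inequality, and they showed that abelian groups lie at the upper end while nonabelian simple groups lie at the lower end.
What they use about simple groups is the scarcity of low-degree representations.
We ask how much of this scarcity is needed.

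Following Gowers~\cite{Gowers}, we say $G$ is \textit{$D$-quasirandom} if each of its nontrivial irreducible complex representations has degree at least $D$.
The known bounds~\cite{BKMZ,BKNPW} remove the logarithm once $D$ has order $\log n$ or more.
This misses the alternating groups, whose minimal degree has order $\log n/\log\log n$, and which are handled in~\cite{BKMZ} by allowing an exceptional representation.
Our main result determines the worst-case dependence on $D$:

\begin{theorem}
\label{thm.main}
Suppose $G$ is a $D$-quasirandom group of order $n$ with $D\geq2$.
Then\footnote{The constants hidden in $\lesssim$, $\gtrsim$, $\asymp$, and $O(\cdot)$ are universal.}
\[
\sqrt{n}\lesssim\mathbb{E}\|X_G\|\lesssim\sqrt{n}\cdot\sqrt{1+\frac{\log n}{D\log D}}.
\]
Furthermore:
\begin{itemize}
\item[(a)]
For all $D\geq2$ and $x\geq1$, there is a $D$-quasirandom group $G$ of some order $n$ such that $\log n\asymp xD\log D$ and $\mathbb{E}\|X_G\|\asymp\sqrt{nx}$.
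\item[(b)]
For each $\epsilon>0$, the condition $D\geq\epsilon\log n/\log\log n$ implies that $\mathbb{E}\|X_G\|/\sqrt{n}$ is bounded in terms of $\epsilon$.
If $\epsilon$ is replaced by any function of $n$ that tends to zero, then this ratio is unbounded over the groups that satisfy the condition.
\end{itemize}
\end{theorem}

Every nonabelian simple group is $D$-quasirandom with $D\gtrsim\log n/\log\log n$; see the proof of Lemma~9 in~\cite{BKMZ}.
Thus, the estimate for simple groups in~\cite{BKMZ} is a consequence of this degree bound alone, and no asymptotically weaker degree bound implies it.

Section~2 reviews the existing bounds and constructs the groups in part~(a), which is elementary.
The matching upper bound takes more work, and it relies on the classification of finite simple groups.
In Section~3, we show that a subgroup whose index is not much larger than $D$ has few fixed points in any module, and in Section~4, we use this to count representations and prove Theorem~\ref{thm.main}.
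Section~5 treats random signings, and Section~6 collects some open problems.

\section{The limits of existing bounds}

Let $\Sigma$ be the set of irreducible complex representations of $G$ up to isomorphism, write $d_\pi$ for the degree of $\pi$, and put $R_d(G):=|\{\pi\in\Sigma:d_\pi\leq d\}|$.
The following is part of Theorem~1 in~\cite{BKMZ}:

\begin{proposition}
\label{prop.bkmz}
Every group $G$ of order $n$ satisfies
\[
\sqrt{n}\lesssim\mathbb{E}\|X_G\|\lesssim\sqrt{n}\cdot m(G),
\qquad
m(G):=\inf_{s\geq0}\bigg(s+\sum_{\pi\in\Sigma}\frac{\exp(-d_\pi s^2/2)}{\sqrt{d_\pi}}\bigg).
\]
\end{proposition}

For any $A\geq0$, taking $s^2=2(A+1)$ bounds the sum by a geometric series, and so
\begin{equation}
\label{eq.count to norm}
\log R_d(G)\leq Ad\ \text{ for all }d\in\mathbb{N}
\qquad\Longrightarrow\qquad
\mathbb{E}\|X_G\|\lesssim\sqrt{n(1+A)}.
\end{equation}
If $G$ is $D$-quasirandom, then the trivial estimate $R_d(G)\leq n$ allows $A=(\log n)/D$:
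\begin{equation}
\label{eq.old}
\mathbb{E}\|X_G\|\lesssim\sqrt{n}\cdot\sqrt{1+\frac{\log n}{D}}.
\end{equation}
Recently, Bandeira, Kunisky, Nizi\'c-Nikolac, Pesenti, and Wang~\cite{BKNPW} found a strengthened Khintchine inequality for general Gaussian series that gives $\mathbb{E}\|X_G\|\asymp\sqrt{n}$ when $D\gg\log n$.
The growth of the degrees $d_\pi$ also appears in the analysis of random Cayley graphs by Brailovskaya and van Handel~\cite{BvH}.

The bound~\eqref{eq.old} is sharp for matrices that closely resemble a regular representation.
Let $U$ and $V$ be the cyclic shift and modulation operators on $\mathbb{C}^D$, let $\rho_0$ be the regular representation of $\mathbb{F}_2^r$, and consider the $n=D^22^r$ matrices $U^aV^b\otimes I_D\otimes\rho_0(h)$.
These $n\times n$ unitaries are orthogonal in the trace inner product, they are closed under multiplication up to scalars, and their irreducible invariant subspaces all have dimension $D$.
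Testing their Gaussian series against the normalized vectors $e_0\otimes e_0\otimes\chi$, with $\chi$ a character of $\mathbb{F}_2^r$, gives $2^r$ independent Gaussians of variance $n/D$.
The expected norm is therefore $\gtrsim\sqrt{n(\log n)/D}$ when $2^r\geq D$.
As such, an improvement to~\eqref{eq.old} must use more than these properties.

The next example limits how large such an improvement can be.
It has a subgroup of small index with a large abelian quotient, which is the obstruction to expansion identified by Lubotzky and Weiss~\cite{LW}.

\begin{lemma}
\label{lem.example}
For $k\geq3$ and $r\geq1$, let $G_{k,r}:=\mathbb{F}_2^{k\times r}\rtimes\GL_k(\mathbb{F}_2)$, where the action is by left multiplication, and let $n$ denote its order.
Then $G_{k,r}$ is $(2^{k-1}-1)$-quasirandom, and
\[
\mathbb{E}\|X_{G_{k,r}}\|\gtrsim\sqrt{nr/2^k}.
\]
\end{lemma}

\begin{proof}
Every nontrivial character of $\mathbb{F}_2^{k\times r}$ has at least $2^k-1$ conjugates, so a representation that is nontrivial on this subgroup has degree at least $2^k-1$.
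Any other nontrivial irreducible representation is a faithful representation of the simple group $\GL_k(\mathbb{F}_2)$.
This group contains $\mathbb{F}_2^{k-1}\rtimes\GL_{k-1}(\mathbb{F}_2)$, and so the same argument gives degree at least $2^{k-1}-1$.

Next, $T:=\{(v,B):e_1^\top B=e_1^\top\}$ is a subgroup of index $2^k-1$, and $(v,B)\mapsto e_1^\top v$ is a homomorphism from $T$ onto $\mathbb{F}_2^r$.
This gives $2^r$ characters $\chi\colon T\to\{\pm1\}$.
Extending $\chi/\sqrt{|T|}$ by zero to a unit vector $u_\chi$, we have
\begin{equation}
\label{eq.test}
\langle u_\chi,X_{G_{k,r}}u_\chi\rangle=\sum_{g\in T}x_g\chi(g).
\end{equation}
These are independent Gaussians of variance $|T|$, so their expected maximum is $\gtrsim\sqrt{|T|r}$.
\end{proof}

\section{Fixed points of large subgroups}

In Lemma~\ref{lem.example}, the subgroup $T$ fixes one of the $k\asymp\log D$ dimensions in each copy of the dual of $\mathbb{F}_2^k$.
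This section shows that no subgroup of comparable index can fix a much larger fraction of a module, apart from what $G$ itself fixes.
Until the proof of Theorem~\ref{thm.main}, we assume that $D$ exceeds a sufficiently large universal constant.
We start with two elementary lemmas.

\begin{lemma}
\label{lem.basic}
Suppose $G$ is $D$-quasirandom.
Then $G$ is perfect, its quotients are $D$-quasirandom, and the following hold:
\begin{itemize}
\item[(a)]
Every orbit of every action of $G$ has size either $1$ or greater than $D$.
\item[(b)]
If $\Omega$ and $\Omega'$ are transitive $G$-sets of size at most $KD$, then $G$ has at most $1+K^2$ orbits on $\Omega\times\Omega'$.
\item[(c)]
Every nontrivial irreducible $\mathbb{F}_pG$-module $V$ has $|V|>D$ and $|\End_G(V)|\leq1+|V|/D$.
\end{itemize}
\end{lemma}

\begin{proof}
The first two claims are immediate.
A transitive permutation character of degree $t$ consists of one trivial character and at most $(t-1)/D$ other constituents, counted with multiplicity.
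This gives (a), and taking the inner product of two such characters gives (b).
For (c), put $\mathbb{F}:=\End_G(V)$.
Since $G$ is perfect, it does not act by scalars, and so it moves some $\mathbb{F}$-line.
Then (a) gives $(|V|-1)/(|\mathbb{F}|-1)>D$.
\end{proof}

\begin{lemma}
\label{lem.span}
Suppose $V$ is an irreducible $s$-dimensional representation of a finite group over any field, and $F\subseteq V$ is a subspace of dimension $f\geq1$.
For every integer $b\geq0$, some $b$ translates of $F$ span a subspace of codimension at most $s\exp(-bf/s)$.
Furthermore, $V$ is spanned by $O((s/f)\log(2f))$ translates of $F$.
\end{lemma}

\begin{proof}
We use a standard supermodularity argument.
The function $\phi(U):=\mathbb{E}_g\dim(gF\cap U)$ is translation invariant and satisfies $\phi(U+U')+\phi(U\cap U')\geq\phi(U)+\phi(U')$.
Hence, the nonzero subspaces that maximize $\phi(U)/\dim U$ are closed under sums and translation.
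By irreducibility, $V$ is among them, i.e., $\phi(U)\leq(f/s)\dim U$ for all $U$.
Adding a suitable translate of $F$ to $U$ therefore reduces its codimension by at least an $f/s$ fraction.
This gives the first claim.
After $\lceil(s/f)\log f\rceil$ steps, the codimension is at most $s/f$, and each further step reduces it by at least $1$ until it vanishes.
\end{proof}

The next proposition collects the facts we need about simple groups.
Recall that a group is \textit{quasisimple} if it is perfect and simple modulo its center.

\begin{proposition}
\label{prop.simple}
Let $S$ be a nonabelian finite simple group.
\begin{itemize}
\item[(a)]
$S$ is generated by two elements~\cite{AG}, and $\operatorname{Out}(S)$ is solvable~\cite[Chapter~5]{KL}.
\item[(b)]
Every quasisimple group satisfies $\sum_{\pi\in\Sigma}d_\pi^{-6/5}\lesssim1$~\cite{LS05}.
\item[(c)]
If $C$ is a conjugacy class of size at least $|S|^{1/4}$, then $S=C^j$ for some $j\lesssim1$~\cite{LS01}.
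\item[(d)]
If $S$ has a nontrivial projective representation of degree $s$ over $\Fbar$ and is not of Lie type in characteristic $p$, then $S$ has a nontrivial complex representation of degree $O(s^{3/2})$.
\item[(e)]
Suppose $S$ is sufficiently large and of Lie type in characteristic $p$, with rank $r$ and field parameter $q$.
Then $\log|S|\gtrsim r^2\log q$, some proper subgroup has index $q^{O(r)}$, the Schur multiplier has order prime to $p$, and each irreducible representation of the universal cover over $\Fbar$ is carried to its dual by an automorphism~\cite[Chapter~5]{KL}.
Moreover, the proportion of elements of $S$ with order divisible by $p$ is $O(q^{-1/2})$~\cite{GuL}.
\end{itemize}
\end{proposition}

Part~(d) is a comparison of the lower bounds in~\cite{LaS} and~\cite[Section~5.3]{KL} with the character degrees in~\cite{TZ,Lubeck} and the standard representation of the alternating group.
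The automorphism in~(e) is the graph automorphism (possibly trivial) that acts on weights as $-w_0$, where $w_0$ is the longest element of the Weyl group.

Given a subgroup $T\leq G$ and a $G$-module $V$, consider the cocycles that vanish on $T$:
\[
\mathcal{Z}_T(V):=\big\{c\colon G\to V\ :\ c(gh)=c(g)+gc(h),\ c|_T=0\big\}.
\]
Each such $c$ is a function on $G/T$.
If $I\subseteq\mathbb{Z}[G/T]$ denotes the module of sum-zero vectors, then $x-y\mapsto c(x)-c(y)$ identifies $\mathcal{Z}_T(V)$ with $\Hom_G(I,V)$.
We will repeatedly use the fact that if $V$ is irreducible, then $j$ equivariant homomorphisms into $V$ that are linearly independent over $\End_G(V)$ combine to give a surjection onto $V^j$.

\begin{lemma}
\label{lem.lie}
Suppose $G$ is $D$-quasirandom and quasisimple, with simple quotient $S$ of Lie type in characteristic $p$.
Let $T\leq G$ have index $t\leq KD$, where $2\leq K\leq D^{1/100}$.
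Then every faithful irreducible $\Fbar G$-module $V$ satisfies
\[
\dim\mathcal{Z}_T(V)\lesssim\frac{\log^3K}{\log D}\cdot\dim V.
\]
\end{lemma}

\begin{proof}
Put $s:=\dim V$ and $\mu:=\dim\mathcal{Z}_T(V)$, and assume $\mu\geq1$.
By Lemma~\ref{lem.basic}(a), $G$ is generated by $T$ and at most $1+\log_2K$ further elements.
A cocycle is determined by its values on generators, and so for one of these elements $g_0$, the subspace $F:=\{c(g_0):c\in\mathcal{Z}_T(V)\}$ has dimension $f\gtrsim\mu/\log K$.
It suffices to show that $f/s\lesssim\log^2K/\log D$.

\medskip
\noindent
\textbf{Case I:} $T$ has a quotient of order $p$.
Then at least half of $T$ lies in the set $B\subseteq G$ of elements with order divisible by $p$.
Letting $\theta$ denote the permutation character of $G/T$, Frobenius reciprocity, Cauchy--Schwarz, and Lemma~\ref{lem.basic}(b) give
\[
\tfrac14\leq\langle\theta,1_B\rangle^2\leq(1+K^2)\cdot|B|/|G|.
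\]
The center of $G$ has order prime to $p$, so Proposition~\ref{prop.simple}(e) implies $\log q\lesssim\log K$.
It also implies $\log D\lesssim r\log q$, whence
\begin{equation}
\label{eq.large rank}
\log|S|\gtrsim r^2\log q\gtrsim\frac{\log^2D}{\log K}.
\end{equation}

Put $b:=\lfloor\log|S|/(20\log t)\rfloor$, and let $U$ be the span of the $b$ translates of $F$ from Lemma~\ref{lem.span}.
Since $T\cap g_0Tg_0^{-1}$ fixes $F$ pointwise, the pointwise stabilizer of $U$ has index at most $t^{2b}\leq|S|^{1/10}$.
Meanwhile, Proposition~\ref{prop.simple}(b) implies that $S$ has $O(|S|^{3/5})$ conjugacy classes, and so only $O(|S|^{17/20})$ of its elements lie in classes of size below $|S|^{1/4}$.
Thus, some $h\in G$ fixes $U$ pointwise and maps into a class of size at least $|S|^{1/4}$.
By Proposition~\ref{prop.simple}(a) and~(c), $O(1)$ conjugates of $h$ generate $G$ modulo its center, and hence generate the perfect group $G$.
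Since $G$ fixes no nonzero vector, $U$ has codimension $\gtrsim s$.
This forces $bf/s\lesssim1$, and then~\eqref{eq.large rank} gives
\[
\frac{f}{s}\lesssim\frac{1}{b+1}\lesssim\frac{\log t}{\log|S|}\lesssim\frac{\log K}{\log D}.
\]

\medskip
\noindent
\textbf{Case II:} $T$ has no quotient of order $p$.
The automorphism in Proposition~\ref{prop.simple}(e) descends to $G$, since $V$ and $V^*$ have the same kernel.
It produces a subgroup $T'\cong T$ with $\dim\mathcal{Z}_{T'}(V^*)=\mu$.
Put $\Omega:=G/T$ and $\Omega':=G/T'$, and let $Q$ be the module of functions $\Omega\times\Omega'\to\Fbar$ of the form $\alpha(x)+\beta(y)$.
There is an exact sequence
\[
0\longrightarrow\Fbar\longrightarrow\Fbar^{\,\Omega}\oplus\Fbar^{\,\Omega'}\longrightarrow Q\longrightarrow0.
\]
By Shapiro's lemma, the middle term has first cohomology $\Hom(T,\Fbar)\oplus\Hom(T',\Fbar)=0$.
Also, $H^2(G,\Fbar)=0$, because $G$ is perfect with Schur multiplier of order prime to $p$.
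It follows that $H^1(G,Q)=0$.

For $c\in\mathcal{Z}_T(V)$ and $c'\in\mathcal{Z}_{T'}(V^*)$, the cocycle identity shows that $(x,y)\mapsto\langle c(x),c'(y)\rangle$ is $G$-invariant modulo $Q$.
Since $H^1(G,Q)=0$, we may write
\begin{equation}
\label{eq.pairing}
\langle c(x),c'(y)\rangle=u(x,y)+\alpha(x)+\beta(y),
\end{equation}
where $u$ is constant on each of the at most $1+K^2$ orbits in $\Omega\times\Omega'$.

We draw two conclusions from~\eqref{eq.pairing}.
First, bases of the two cocycle spaces give surjections from the sum-zero vectors over $\Fbar$ onto $V^\mu$ and $(V^*)^\mu$.
The $\mu^2$ resulting pairings are therefore linearly independent modulo $Q$, and so $f^2\leq\mu^2\leq1+K^2$.
By Lemma~\ref{lem.span}, we may then write $V=g_1F+\cdots+g_bF$ with $b\lesssim(s/f)\log K$.
Here,
\[
g_iF=\{c(\tilde{x}_i)-c(x_i):c\in\mathcal{Z}_T(V)\},
\qquad
x_i:=g_iT,\quad \tilde{x}_i:=g_ig_0T.
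\]
Second, fix $c'\neq0$.
By~\eqref{eq.pairing}, the restriction of the functional $c'(y)$ to $g_iF$ depends on $y$ only through the orbits of $(x_i,y)$ and $(\tilde{x}_i,y)$.
Hence, $c'$ takes at most $(1+K^2)^{2b}$ values.
These values form an orbit of the affine action $v\mapsto gv+c'(g)$, and there is more than one of them.
Lemma~\ref{lem.basic}(a) now gives $\log D\lesssim b\log K\lesssim(s/f)\log^2K$, as desired.
\end{proof}

We now pass to arbitrary quasirandom groups.

\begin{lemma}
\label{lem.fixed}
Suppose $G$ is $D$-quasirandom and $T\leq G$ has index $t\leq KD$, where $2\leq K\leq D^{1/100}$.
Then the fixed points in every finite $G$-module $Y$ satisfy
\[
\log|Y^T/Y^G|\lesssim\frac{\log^3K}{\log D}\cdot\log|Y|.
\]
\end{lemma}

\begin{proof}
Taking coboundaries embeds $Y^T/Y^G$ in $\mathcal{Z}_T(Y)$.
Since $\Hom_G(I,\cdot)$ is left exact, $|\mathcal{Z}_T(Y)|$ is at most the product of $|\mathcal{Z}_T(V)|$ over the composition factors $V$ of $Y$.
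Trivial factors contribute nothing, as $G$ is perfect.
So let $V$ be a nontrivial irreducible $\mathbb{F}_pG$-module, and let $s$ and $\mu$ be the dimensions of $V$ and $\mathcal{Z}_T(V)$ over $\mathbb{F}:=\End_G(V)$.
We need to show that $\mu/s\lesssim\log^3K/\log D$, and we may assume $\mu\geq1$.
Since $I$ surjects onto $V^\mu$, we have $\mu/s\leq t/s^2$.
As such, we may also assume $s<D^{0.51}$.

First, we reduce to faithful modules.
Let $N$ be the kernel of the action on $V$.
Cocycles restrict to equivariant homomorphisms $N\to V$.
If these restrictions form a space of dimension $a\geq1$, then $|V|^a\leq[N:N\cap T]\leq KD$.
Since $|V|>D$, we obtain $a=1$ and $[G:NT]<K$.
Then $NT=G$, so restriction to $N$ is injective and $\mu=1$.
Lemma~\ref{lem.basic}(c) gives $|\mathbb{F}|\leq1+K$, whence $s\geq\log D/\log(1+K)$, and we are done.
Otherwise, every cocycle factors through $G/N$, and so we may assume $N=1$.

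Extend scalars from $\mathbb{F}$ to $\Fbar$, which preserves irreducibility, $s$, and $\mu$.
Since $s<D$, Clifford's theorem and Lemma~\ref{lem.basic}(a) imply that $V$ is isotypic under every normal subgroup.
In particular, every abelian normal subgroup lies in the group $Z$ of scalars in $G$.

\medskip
\noindent
\textbf{Case I:} $G/Z$ has an abelian minimal normal subgroup $W=E/Z$.
The center of $E$ equals $Z$, so commutators define a nondegenerate $G$-invariant alternating form on the elementary abelian group $W$.
In particular, $p$ does not divide $|E|$, and $W$ is a nontrivial irreducible module, so $|W|>D$.
Lifts of the elements of $W$ are eigenvectors for conjugation by $E$ with distinct characters, and so $|W|\leq s^2$.
If $|W|$ were odd, then the Weil representation~\cite{Gerardin} of $\operatorname{Sp}(W)$ would give a nontrivial complex representation of $G$ of degree $|W|^{1/2}<D$.
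Thus, $W$ is a $2$-group, $p$ is odd, and $[E,E]=\{\pm1\}$.
Since $-1\in G$, every cocycle is a coboundary, and so $\mu=\dim V^T$.

Now $V\otimes V$ is a sum of weight spaces for $E$.
The weights agree on $Z$, so they lie in a single coset of the dual of $W$, and the maps $h\otimes1$ with $h\in E$ permute this coset transitively.
Hence, each weight space has dimension $s^2/|W|$.
At most one weight is $G$-invariant, and the other weight spaces sum to a submodule whose composition factors $U$ all have $\dim U>D$.
Frobenius reciprocity gives $\dim U^T\leq t/\dim U\leq(K/D)\dim U$ for each of these factors.
Therefore,
\[
\mu^2\leq\dim(V\otimes V)^T\leq(1+K)s^2/D,
\]
which is stronger than we need.

\medskip
\noindent
\textbf{Case II:} The socle of $G/Z$ is a product $S_1\times\cdots\times S_j$ of nonabelian simple groups.
These lift to commuting quasisimple subgroups $L_i$, each of which contributes a nontrivial tensor factor to $V$.
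Then $j\leq\log_2s<D$, and so each $L_i$ is normal.
Since $G$ is perfect, Proposition~\ref{prop.simple}(a) implies $G=L_1\cdots L_j$.
In particular, each $S_i$ is $D$-quasirandom.

Note that $T$ contains no $L_i$, since otherwise every cocycle would take values in $V^{L_i}=0$.
A proper subgroup of $L_i$ has proper image in $S_i$, so $[L_i:L_i\cap T]>D$.
Then $[G:L_iT]<K$, i.e., $L_iT=G$.
If $j\geq2$, then $T\cap L_2$ is normalized by $L_1T=G$ and is therefore central, which gives the contradiction $t\geq|S_2|>D^2$.
Thus, $G$ is quasisimple.
Since $s^{3/2}<D^{0.77}$, Proposition~\ref{prop.simple}(d) shows that $S_1$ is of Lie type in characteristic $p$, and so Lemma~\ref{lem.lie} applies.
\end{proof}

\section{Sharp bounds by counting representations}

We count representations by inducing them from primitive ones, and we count subgroups by way of chief factors.
Both devices are standard; see~\cite{Jezernik} and~\cite{Lubotzky}, respectively.
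The bounds in those papers depend on the number of generators of $G$, which can be very large in our setting, and we use Lemma~\ref{lem.fixed} instead.
In the lemmas of this section, $G$ is a $D$-quasirandom group of order $n$, and
\[
2\leq K\leq\log D,
\qquad
\ell:=\frac{\log n}{\log D}\geq1.
\]
Observe that $\log\log n\lesssim\ell+\log\log D$.
We need two facts about permutation groups:

\begin{proposition}
\label{prop.perm}
Let $\Gamma$ be a permutation group of degree $t\geq2$.
\begin{itemize}
\item[(a)]
The abelianization satisfies $|\Gamma^{\ab}|\leq3^{t/3}$~\cite{KP}.
\item[(b)]
If $\Gamma$ is primitive, then either $\log|\Gamma|\lesssim\log^2t$, or $A_m^j\leq\Gamma\leq S_m\wr S_j$ acts on $j$-tuples of $k$-element subsets of an $m$-element set for some $j,k,m$~\cite{Maroti}.
\end{itemize}
\end{proposition}

By Lemma~\ref{lem.basic}(a), a subgroup of index at most $KD$ is the end of a chain
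\begin{equation}
\label{eq.chain}
G=T_0>T_1>\cdots>T_a,
\qquad
a\leq1+\log_2K,
\end{equation}
in which each subgroup is maximal in the previous one.
Put $t_i:=[G:T_i]$, so that $t_i>D$ for $i\geq1$ and $\sum_it_i\leq2t_a$.
Let $\Gamma_i$ be the primitive group induced by $T_{i-1}$ on $T_{i-1}/T_i$.
For $i\geq2$, its degree is less than $K$, and so $\log|\Gamma_i|\lesssim\log^2D$.
The same estimate holds for $\Gamma_1$ unless it falls under the second alternative of Proposition~\ref{prop.perm}(b).
In that case, quasirandomness forces $j=1$ and $\Gamma_1=A_m$ with $m>D$, and then $t_1\leq KD$ forces $t_1=m$.
A group of order $N$ has at most $N^{\log_2N}$ subgroups, and its Schur multiplier has order at most $N^{\log_2N}$~\cite{Green}.
In every case, we conclude that
\begin{equation}
\label{eq.small primitive}
\begin{gathered}
\text{the Schur multiplier of $\Gamma_i$ has order at most $\exp(O(\log^4D))$, and}\\
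\text{$\Gamma_i$ has at most $\exp(O(\log^4D))$ subgroups of index $t_i/t_{i-1}$.}
\end{gathered}
\end{equation}

\begin{lemma}
\label{lem.ab}
Every subgroup $T\leq G$ of index $t\leq KD$ satisfies $\log|T^{\ab}|\lesssim t+\ell\log^4K$.
\end{lemma}

\begin{proof}
Take a chain~\eqref{eq.chain} that ends in $T$.
Since $G$ is perfect, it suffices to show
\begin{equation}
\label{eq.ab step}
|T_i^{\ab}|\leq|T_{i-1}^{\ab}|\cdot\exp\big(O(t_i+\ell\log^3K)\big).
\end{equation}
Put $\mathbb{T}:=\mathbb{Q}/\mathbb{Z}$, let $N$ be the kernel of the action of $G$ on $G/T_i$, and let $\Lambda\leq\Hom(T_i,\mathbb{T})$ consist of the characters whose restriction to $N$ is $G$-invariant.
Applying Lemma~\ref{lem.fixed} to $Y=\Hom(N,\mathbb{T})$ shows that $\Lambda$ has index at most $\exp(O(\ell\log^3K))$.

Let $P$ be the $T_{i-1}$-module of functions $T_{i-1}/T_i\to\mathbb{T}$, and let $J$ be its quotient by the constants.
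Shapiro's lemma identifies $H^1(T_{i-1},P)$ with $\Hom(T_i,\mathbb{T})$, giving the exact sequence
\[
\Hom(T_{i-1},\mathbb{T})\longrightarrow\Hom(T_i,\mathbb{T})\longrightarrow H^1(T_{i-1},J).
\]
The cocycle associated with a character $\lambda$ sends $g\in N$ to the function $xT_i\mapsto\lambda(x^{-1}gx)$, which is constant when $\lambda\in\Lambda$.
Writing $H:=T_{i-1}/N$, it follows that $|\Lambda|\leq|T_{i-1}^{\ab}|\cdot|H^1(H,J)|$.

Next, let $C$ be the kernel of $H\to\Gamma_i$.
The inflation--restriction sequence gives
\[
|H^1(H,J)|\leq|H^1(\Gamma_i,J)|\cdot|\Hom_H(C,J)|.
\]
The first factor is at most $|H^1(\Gamma_i,P)|\cdot|H^2(\Gamma_i,\mathbb{T})|$.
This is at most $\exp(O(t_i))$ by~\eqref{eq.small primitive} and Proposition~\ref{prop.perm}(a), applied to a point stabilizer of $\Gamma_i$.
For the second factor, fix distinct $x,y\in T_{i-1}/T_i$.
By primitivity, the translates of $\{x,y\}$ form a connected graph, and so each $\varphi\in\Hom_H(C,J)$ is determined by the character $g\mapsto\varphi(g)(x)-\varphi(g)(y)$ of $C$.
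Since $C$ acts faithfully on $G/T_i$, it has at most $3^{t_i/3}$ such characters.
This proves~\eqref{eq.ab step}.
\end{proof}

For $T\leq G$ and $w\geq2$, let $\mathcal{K}(T,w)$ be the set of normal subgroups $L$ of $T$ for which $T/L$ has either
\begin{itemize}
\item[(i)]
a self-centralizing abelian minimal normal subgroup $W$ of order $w$, or
\item[(ii)]
one or two nonabelian minimal normal subgroups whose product has trivial centralizer.
\end{itemize}
By the standard description of the minimal normal subgroups of a primitive group, $\mathcal{K}(T,w)$ contains the kernel of every primitive action of $T$ of degree $w$.
By Jordan--H\"older, $T$ has at most $\log_2n$ chief factors up to $T$-isomorphism.
In case~(ii), $L$ is the intersection of the centralizers of at most two of them, so there are at most $\log_2^2n$ such $L$.
In case~(i), there are at most $\log_2n$ possibilities for the module $W$, and $L$ is the kernel of a member of $\Hom_T(C,W)$, where $C:=C_T(W)$ is the kernel of the action on $W$.

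\begin{lemma}
\label{lem.kernels}
Suppose $T\leq G$ has index $t\leq KD$.
\begin{itemize}
\item[(a)]
If $T=G$ and $w\leq K^2D$, then $|\mathcal{K}(T,w)|\leq\exp(O(\log\log D+\ell\log K))$.
\item[(b)]
If $T\neq G$ and $w\leq K^2$, then $|\mathcal{K}(T,w)|\leq\exp(O(t\log^2w+\ell\log^6K))$.
\end{itemize}
\end{lemma}

\begin{proof}
It suffices to bound $|\Hom_T(C,W)|$ for each irreducible $T$-module $W$ of order $w$.

For (a), we may assume $W$ is nontrivial, since $G$ is perfect.
If $\Hom_G(C,W)$ has dimension $j$ over $\End_G(W)$, then $D^j\leq|W|^j\leq n$.
Thus, $j\leq\ell$, and Lemma~\ref{lem.basic}(c) gives $|\Hom_G(C,W)|\leq(1+K^2)^\ell$.

For (b), if $W$ is trivial, then Lemma~\ref{lem.ab} applies.
Otherwise, fix a nontrivial character $\psi$ of $W$, and note that by irreducibility, a $T$-equivariant homomorphism $\varphi$ into $W$ is determined by $\psi\circ\varphi$.
Let $N$ be the intersection of the $G$-conjugates of $C$.
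Then $G/N$ embeds in $\GL(W)\wr S_t$, and so Proposition~\ref{prop.perm}(a) gives
\[
|\Hom_T(C/N,W)|\leq|(C/N)^{\ab}|\leq|\GL(W)|^t\cdot3^{t/3}\leq\exp(O(t\log^2w)).
\]
It remains to bound $\Hom_T(N,W)$, which embeds in $Y^C$ for $Y:=\Hom(N,\mathbb{Q}/\mathbb{Z})$.
The image meets $Y^G$ trivially, since a nonzero $\varphi$ is surjective and $\psi$ is not $T$-invariant.
The index of $C$ in $G$ is at most $K'D$, where $K':=K|\GL(W)|$ satisfies $\log K'\lesssim\log^2K$.
In particular, $K'\leq D^{1/100}$, and so Lemma~\ref{lem.fixed} gives $\log|\Hom_T(N,W)|\lesssim\ell\log^6K$.
\end{proof}

Call a nontrivial homomorphism $T\to\PGL_e(\mathbb{C})$ \textit{basic} if every nontrivial normal subgroup of its image is irreducible.
We count such maps up to conjugacy in $\PGL_e(\mathbb{C})$.

\begin{lemma}
\label{lem.primitive}
Suppose $T\leq G$.
The projectivization of every primitive irreducible complex representation of $T$ is a (possibly empty) tensor product of basic maps.
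Every basic map of degree $e$ has kernel in $\mathcal{K}(T,e^2)$, and at most $\exp(O(\log^4e))$ of them share any given kernel.
\end{lemma}

\begin{proof}
A primitive representation is isotypic under every normal subgroup.
If some nontrivial normal subgroup of the projective image is reducible, then Clifford theory factors the projectivization as a tensor product of two projective representations of smaller degree.
Both are irreducible and primitive, and so we may lift them to a Schur cover and iterate.

Now let $\Gamma$ be the image of a basic map, and let $W$ be a minimal normal subgroup of $\Gamma$.
By Schur's lemma, taking commutators of lifts embeds the centralizer of $W$ in $\PGL_e(\mathbb{C})$ into $\Hom(W,\mathbb{C}^\times)$.
If $W$ is abelian, it follows that $W$ is self-centralizing and its commutator form is nondegenerate, whence $|W|=e^2$.
Then $|\Gamma|\leq|W|\cdot|\GL(W)|\leq\exp(O(\log^2e))$.
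A Schur cover of $\Gamma$ thus has order at most $\exp(O(\log^4e))$, which bounds the number of irreducible projective representations of $\Gamma$.

Otherwise, $W=S^j$ for some nonabelian simple group $S$, and the centralizer is trivial.
A basic map with the given kernel is then determined by its restriction to $W$.
This restriction is an outer tensor product of $j\leq\log_2e$ irreducible representations of the universal cover of $S$, and Proposition~\ref{prop.simple}(b) leaves $O(e^{6/5})$ choices for each.
\end{proof}

Lemma~\ref{lem.kernels}(a) does not cover basic maps of $G$ whose degree is as large as $D$, such as the Heisenberg--Weil representation of $\mathbb{F}_q^2\rtimes\operatorname{SL}_2(q)$.
For these, we use the fact that the maps we need to count lift to linear representations of $G$.

\begin{lemma}
\label{lem.heisenberg}
At most $\exp(O(\log^4D+\ell))$ irreducible representations of $G$ have degree at most $KD$ and a basic projectivization.
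\end{lemma}

\begin{proof}
Since $G$ is perfect, a representation is determined by its projectivization.
By Lemma~\ref{lem.primitive} and the discussion before Lemma~\ref{lem.kernels}, it suffices to fix the module $W$ and bound the number $M$ of projective kernels of type~(i) that occur.
Put $C:=C_G(W)$ and $q:=|\End_G(W)|\leq|W|\leq(KD)^2$.
For each kernel, select a corresponding representation $\pi$, as well as $\varphi\in\Hom_G(C,W)$ with this kernel.
Then $\pi$ acts on $[C,C]$ by a scalar character $\lambda$, and
\[
\lambda([x,y])=\omega(\varphi(x),\varphi(y)),
\qquad
x,y\in C,
\]
for some nondegenerate bicharacter $\omega$ of $W$.

Put $j:=\lceil\log D\rceil$.
If $M>q^j$, then at least $(M-q^j)^j$ tuples of kernels have $\varphi_1,\ldots,\varphi_j$ linearly independent over $\End_G(W)$.
For such a tuple, $(\varphi_1,\ldots,\varphi_j)$ maps $C$ onto $W^j$, and so the form $(x,y)\mapsto(\lambda_1\cdots\lambda_j)([x,y])$ has radical $\bigcap_i\ker\varphi_i$.
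Exactly $q^j$ members of $\Hom_G(C,W)$ vanish on this radical.
Thus, the character $\lambda_1\cdots\lambda_j$ determines the tuple up to $q^{j^2}$ possibilities.
Since $[C,C]$ has at most $n$ linear characters, we obtain $(M-q^j)^j\leq nq^{j^2}$.
In any case, $M\leq q^j(1+n^{1/j})\leq\exp(O(\log^2D+\ell))$.
\end{proof}

\begin{lemma}
\label{lem.count}
It holds that $\log R_{KD}(G)\lesssim KD+\ell\log^7K$.
\end{lemma}

\begin{proof}
Every irreducible representation of degree at most $KD$ is induced from a primitive irreducible representation $\sigma$ of a subgroup $T$, where $t:=[G:T]$ and $e:=\deg\sigma$ satisfy $te\leq KD$.
Select a chain~\eqref{eq.chain} that ends in $T$, and factor the projectivization of $\sigma$ into basic maps of degrees $e_1,\ldots,e_b$.
There are at most $\exp(O(\log^2D))$ possibilities for the sequences $(t_i)$ and $(e_j)$, and so we may fix them.

First, we count the subgroups $T$.
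Given $T_{i-1}$, the kernel of its action on $T_{i-1}/T_i$ lies in $\mathcal{K}(T_{i-1},t_i/t_{i-1})$.
Since $t_{i-1}\log^2(t_i/t_{i-1})\lesssim t_i$, Lemma~\ref{lem.kernels} and~\eqref{eq.small primitive} leave at most $\exp(O(t_i+\ell\log^6K))$ choices for $T_i$.
Multiplying over $i$ gives at most $\exp(O(KD+\ell\log^7K))$ choices for $T$.

Next, we count the representations $\sigma$ when $T\neq G$.
Here, $e<K$ and $b\leq\log_2K$.
By Lemmas~\ref{lem.kernels}(b) and~\ref{lem.primitive}, there are at most $\exp(O(t\log^2e_j+\ell\log^6K))$ choices for the $j$th basic map, and $\sum_jt\log^2e_j\leq t\log^2e\lesssim KD$.
The basic maps determine $\sigma$ up to a linear character of $T$, and Lemma~\ref{lem.ab} counts these.
Again, there are at most $\exp(O(KD+\ell\log^7K))$ choices in total.

Finally, suppose $T=G$.
Conjugation on traceless $e_j\times e_j$ matrices is a nontrivial representation of $G$, and so $e_j^2>D$.
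This forces $b\leq2$.
If $b=0$, then $\sigma$ is trivial, and if $b=1$, then Lemma~\ref{lem.heisenberg} applies.
If $b=2$, then $e_1e_2\leq KD$ implies $e_j^2\leq K^2D$ for both $j$.
Lemmas~\ref{lem.kernels}(a) and~\ref{lem.primitive} then leave at most $\exp(O(\log^4D+\ell\log K))$ choices for the two basic maps, which determine $\sigma$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.main}]
By Proposition~\ref{prop.bkmz} and~\eqref{eq.count to norm}, the displayed inequalities follow from
\begin{equation}
\label{eq.growth}
\log R_d(G)\lesssim d\bigg(1+\frac{\log n}{D\log D}\bigg),
\qquad
d\in\mathbb{N}.
\end{equation}
If $d<D$, then $R_d(G)=1$.
If $d>D\log D$, or if $D$ is below our universal constant, then $R_d(G)\leq n$ suffices.
In the remaining case, apply Lemma~\ref{lem.count} with $K:=\max\{2,d/D\}$, and use $\log^7K\lesssim K\leq2d/D$.

For (a), take the least $k\geq3$ with $2^{k-1}-1\geq D$, and put $r:=\lceil2^kx\rceil$.
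By Lemma~\ref{lem.example}, $G:=G_{k,r}$ is $D$-quasirandom with $\mathbb{E}\|X_G\|\gtrsim\sqrt{nx}$.
Since $\log n\asymp kr+k^2\asymp xD\log D$, the upper bound we just proved matches this.

For (b), the condition implies $D\log D\geq(\epsilon/2)\log n$ once $n$ is large in terms of $\epsilon$, which gives the first claim.
For the second, fix $x$ and send $D\to\infty$ in~(a).
Then $\log n/\log\log n\lesssim xD$, and so these groups eventually satisfy the condition for any $\epsilon=\epsilon(n)\to0$.
They have $\mathbb{E}\|X_G\|/\sqrt{n}\gtrsim\sqrt{x}$, and $x$ was arbitrary.
\end{proof}

\section{An application to random signings}

The group case of the matrix Spencer conjecture asks for signs $\epsilon_g$ with $\|\sum_g\epsilon_g\rho(g)\|\lesssim\sqrt{n}$.
For nonabelian simple groups, it is shown in~\cite{BKMZ} that uniformly random signs work.
Good signs are now known to exist for every finite group, by work of Bandeira and B\"olcskei~\cite{BB} and of Akbas and Sra~\cite{AS}.
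The following shows that $\log n/\log\log n$ is also the degree at which quasirandomness guarantees that random signs work:

\begin{theorem}
\label{thm.signs}
Suppose $G$ is a $D$-quasirandom group of order $n$ with $D\geq2$, and draw signs $\{\epsilon_g\}_{g\in G}$ uniformly at random.
Then
\[
\mathbb{E}\bigg\|\sum_{g\in G}\epsilon_g\rho(g)\bigg\|\lesssim\sqrt{n}\cdot\sqrt{1+\frac{\log n}{D\log D}},
\]
and the reverse estimate holds for the groups constructed for Theorem~\ref{thm.main}(a).
\end{theorem}

\begin{proof}
As in the proof of Theorem~12 in~\cite{BKMZ}, Jensen's inequality bounds the left-hand side by $\sqrt{\pi/2}\cdot\mathbb{E}\|X_G\|$, and so Theorem~\ref{thm.main} gives the upper bound.
For the lower bound, we use~\eqref{eq.test} with $\epsilon_g$ in place of $x_g$.
The Sudakov minoration for Bernoulli processes~\cite[Chapter~5]{Talagrand} states that $M$ vectors $v_i$ with entries in $[-1,1]$ and pairwise Euclidean distances at least $a$ satisfy $\mathbb{E}\max_i\langle\epsilon,v_i\rangle\gtrsim\min\{a\sqrt{\log M},a^2\}$.
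Our $2^r\leq|T|$ characters have pairwise distance $\sqrt{2|T|}$, and so
\[
\mathbb{E}\bigg\|\sum_{g\in G}\epsilon_g\rho(g)\bigg\|
\geq\mathbb{E}\max_\chi\sum_{g\in T}\epsilon_g\chi(g)
\gtrsim\sqrt{|T|r}
\geq\sqrt{nx}.
\qedhere
\]
\end{proof}

\section{Discussion}

We determined, up to constants, how large the expected norm of a Gaussian Cayley matrix can be in terms of the order and minimal degree of the group.
The gain of $\log D$ over~\eqref{eq.old} comes from the representation growth bound~\eqref{eq.growth}.
The shift and modulation matrices in Section~2 show that this gain is lost when the coefficients only form a group up to scalars.

The sufficient condition in~\cite{BKMZ} allows a bounded number of irreducible representations to have degree below $\epsilon\log n$.
Theorem~\ref{thm.main} shows that this cutoff cannot be lowered past order $\log n/\log\log n$, and that it can be lowered this far when the trivial representation is the only exception.
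We do not know whether the latter remains true with a bounded number of exceptions.

It is also natural to ask whether the restriction of $X_G/\sqrt{n}$ to the orthogonal complement of the constants has norm $2+o(1)$ whenever $D\log D/\log n\to\infty$.
Our argument does not give this, because of the term $KD$ in Lemma~\ref{lem.count}.

\end{document}
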